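# Optimal Acquisition of Many Targets under Measurement Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a known number $r$ of unit-strength targets placed uniformly at random among $M\ge 2r$ locations. A measurement probes an arbitrary set of locations. It returns the number of targets in the set plus Gaussian noise whose variance is $v$ times the size of the set. For fixed $\epsilon\in(0,1)$, we show that the least expected number of adaptive measurements needed to find all targets with probability $1-\epsilon$ is
$$
(1-\epsilon+o(1))\,\max\left\{2Mv\ln r,\ \frac{\ln\binom Mr}{\frac12\ln\min\{r,\,1+1/v\}}\right\}
$$
as $r\to\infty$, uniformly in $M$ and $v$. The first term is the cost of making sure that no target is overlooked, and the second is the cost of resolving the positions. The two costs do not add. Moreover, the second depends on the signal-to-noise ratio $1/v$ of a single location, whereas non-adaptive search is limited by the folded ratio $r/(Mv)$. Our strategy searches different parts of the region at different resolutions within the same measurement. We make no claim about its computational efficiency.

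## I. Introduction

Suppose that $r$ targets occupy distinct cells of width $\delta$ in a region of width $B$. Let $M=B/\delta$, and let $\mathbf W\in\{0,1\}^M$ mark the occupied cells. An agent chooses vectors $\mathbf S_n\in\{0,1\}^M$ and observes
$$
Y_n=\langle \mathbf S_n,\mathbf W\rangle+Z_n,\qquad Z_n\sim\mathcal N\big(0,|\mathbf S_n|\,\delta\sigma^2\big),\qquad n=1,\dots,\tau. \tag{1}
$$
A large probe can collect information about many targets at once, but it also collects the noise of every cell it covers. We ask how many measurements are needed to recover $\mathbf W$.

Lalitha, Ronquillo and Javidi [1] studied (1) for one target. They viewed the search as coding over a channel with state and feedback, and bounded the gain from adaptivity as $\delta\to0$ and as $B\to\infty$. They also formulated the problem for several targets, related it to a multiple access channel (MAC), and left it for future work. We solve that problem to first order when the number of targets is large.

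### A. Our Contributions

Consider the three quantities
$$
N_1=2B\sigma^2\ln r,\qquad N_2=\frac{2\ln\binom Mr}{\ln\left(1+\frac1{\delta\sigma^2}\right)},\qquad N_3=\frac{2\ln\binom Mr}{\ln r}. \tag{2}
$$
Each reflects a different obstacle.

- Every cell must be observed long enough that none of the $r$ targets is missed. This costs $N_1$.
- Noise limits the information in a measurement, even when the probe avoids most empty cells. This costs $N_2$.
- The clean observation is an integer of limited variance. This costs $N_3$, even without noise.

Theorem 1 shows that, as $r\to\infty$, the optimal expected search time at error probability $\epsilon$ is $(1-\epsilon+o(1))\max\{N_1,N_2,N_3\}$. The only condition relating $r$, $B$, $\delta$ and $\sigma^2$ is $r\le M/2$.

The main work is to meet the three bounds simultaneously. Zooming strategies pass from coarse cells to fine cells and pay for each resolution in turn. Our strategy staggers this process across the region, so that a single measurement serves every resolution. The same measurement also checks an already searched part of the region for mistakes.

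The resulting adaptivity gain can be large. Let $r=\lfloor M^\theta\rfloor$ with $\frac12\le\theta<1$, and let $B\sigma^2=r/\ln r$. Then $2+o(1)$ adaptive measurements per target are necessary and sufficient for vanishing error. Non-adaptive search needs at least a constant times $\ln r/\ln\ln r$ per target.

### B. Applications

**Example 1 (Beam alignment with many users).** A base station looks for the angular sectors of $r$ users. Widening a beam covers more users but lowers its gain. Model (1) idealizes this tradeoff for signals of equal strength that add coherently.

**Example 2 (Wideband spectrum sensing).** A receiver looks for $r$ active subbands by sampling sums of subbands. Each subband in a sum contributes its own noise, an effect known as noise folding [2].

Kaspi, Shayevitz and Javidi treated search with measurement dependent noise for one target [3] and for several targets [4]. Chiu and Javidi [5] gave low-complexity strategies that are asymptotically optimal for one target. These works use binary observations and refine the resolution of a fixed region. In that limit the coarse phase of the search takes negligible time. For the parameters allowed here, it need not.

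Normalizing the probes turns (1) into an adaptive compressed sensing problem. Lower bounds on the sensing energy were proved by Arias-Castro, Candès and Davenport [6] and, for entrywise sampling, by Castro [7]. Our proof of the bound $N_1$ adapts their change of measure. Malloy and Nowak [8] come within a constant factor of the optimal energy using order $r\log(M/r)$ measurements, and our tree search is a variant of theirs. Indyk, Price and Woodruff [9] exploit the growth of the signal-to-noise ratio during zooming. They obtain order $r\log\log M$ real-weighted measurements for approximate sparse recovery. These results allow unknown amplitudes, and they do not determine the optimal number of measurements in (1).

Without noise, (1) is coin weighing, where the expression $N_3$ is familiar from Erdős and Rényi [10] and Bshouty [11]. Our converse for this term is in the spirit of the dependence balance method of Hekstra and Willems [12].

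The strategy borrows superposition coding [13], diagonal layering [14] and backward decoding [15] from communication theory. It first recovers the targets approximately and then repairs the estimate, as Scarlett [16] does for noisy group testing. We have not found the law in Theorem 1, or this way of superposing resolutions, in earlier work.

*Notations:* Logarithms are natural unless a base is shown, and $\ln^+x=\max\{\ln x,0\}$. We identify binary vectors with subsets of $\{1,\dots,M\}$. "With high probability" means with probability tending to one as $r\to\infty$.

## II. Problem Setup

### A. Problem Formulation

Put $v=\delta\sigma^2>0$, so that $B\sigma^2=Mv$. The target set $T$ is uniform over the $r$-subsets of $\{1,\dots,M\}$, where $2\le r\le M/2$. The agent knows $r$, $M$ and $v$. Probing $S_n$ returns
$$
Y_n=|S_n\cap T|+\sqrt{|S_n|v}\;G_n,
$$
where the $G_n$ are independent standard Gaussians.

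**Definition 1 ($\epsilon$-Reliable Strategy).** A strategy consists of a possibly randomized rule that selects $S_n$ from the past, a stopping time $\tau$, and an estimate $\hat T$. It is $\epsilon$-reliable if $\mathsf P(\hat T\ne T)\le\epsilon$.

Throughout, we write
$$
\lambda=\ln r,\qquad K=M/r,\qquad H=\ln\binom Mr,\qquad N^*=\max\{N_1,N_2,N_3\}.
$$
Note that $K\ge2$ and $r\ln K\le H\le r\ln(eK)$.

### B. Types of Search Strategies and Adaptivity Gain

A strategy is *non-adaptive* if the sequence $(S_n)$ is chosen independently of the observations. Its stopping time may still depend on them.

**Definition 2 (Adaptivity Gain).** Let $N^{A}_\epsilon$ be the infimum of $\mathbb E[\tau]$ over all $\epsilon$-reliable strategies, and let $N^{NA}_\epsilon$ be the infimum over the non-adaptive ones. As in [1], the adaptivity gain is $N^{NA}_\epsilon-N^A_\epsilon$.

## III. Preliminaries: Superposition and Tree Search

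The following heuristic motivates the strategy but is not used in the proofs. Suppose that some targets have been confined to candidate sets of $s$ locations each. Probing random halves of $k$ candidates gives signal variance of order $k$ and noise variance of order $ksv$. The ratio does not improve with $k$, so measurements at a coarse resolution carry little information.

Now add to the probe many more candidates that are much smaller. They raise the signal variance and add almost no noise. The resolutions then act as users of a Gaussian MAC with received powers $k_1\ll k_2\ll\dots\ll k_L$. At unit noise variance their rates telescope to about $\frac12\ln k_L$, which is the rate of the finest resolution.

Besides the inequalities of Fano and Pinsker, we use three standard facts.

- **(F1)** An integer-valued random variable of variance $V$ has entropy at most $\frac12\ln(2\pi e(V+\frac1{12}))$ [17].
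- **(F2)** Keep each of $\nu\ge1$ nonzero integers independently with probability $\frac12$. The sum of those kept takes any given value with probability at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le\min\{\frac12,\nu^{-1/2}\}$ [18].
- **(F3)** A convex function of a hypergeometric variable $\nu$ has expectation at most its value for the corresponding binomial [19]. Hence Hoeffding's tail bound applies, and $\mathbb E[y^\nu]\le e^{-(1-y)\mathbb E\nu}$ for $0<y\le1$.

We also need a simple routine for the inexpensive parts of the search. Set
$$
w=\max\{1,\lfloor 1/v\rfloor\},\qquad \omega=wv,\qquad\text{so that}\quad \max\{\tfrac12,v\}\le\omega\le\max\{1,v\}.
$$
Consider $R$ disjoint sets, called roots, each of at most $w$ locations. Together they contain $g$ marked locations. Assume that probing a subset $A$ of a root gives its number of marked locations plus $\mathcal N(0,|A|v)$ noise.

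The *tree search* with confidence $b\ge2$ and depth $\Delta\ge1$ starts with the roots as its nodes of depth $0$. A node of depth $i$ is probed
$$
n_i=\big\lceil 8b(i+1)\lceil w2^{-i}\rceil v\big\rceil
$$
times, and it survives if the average is at least $\frac12$. A survivor of depth $i<\Delta$ is split in a fixed way into two nearly equal children. A singleton is its own only child. The output is the list of survivors of depth $\Delta$.

**Lemma 1.** *Each marked location is absent from the output with probability at most $2e^{-b}$. The expected number of output nodes with no marked location is at most $Re^{-b}2^{-\Delta}$. The expected number of measurements is*
$$
O\big(Rb\omega+g(\Delta+b\omega+bv\Delta^2)\big).
$$

The proof is in Appendix A.

## IV. Main Results

**Theorem 1.** *Fix $\epsilon\in(0,1)$. As $r\to\infty$, uniformly over $M=B/\delta\ge2r$ and $\delta\sigma^2>0$,*
$$
N^A_\epsilon=(1-\epsilon+o(1))\,N^*,\qquad 
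N^*=\max\left\{2B\sigma^2\ln r,\ \frac{2\ln\binom{M}{r}}{\ln\min\left\{r,\,1+\frac1{\delta\sigma^2}\right\}}\right\}.
$$
*Moreover, a fixed number $(1+o(1))N^*$ of adaptive measurements achieves error probability $o(1)$.*

Theorem 1 follows from Lemmas 2 and 4 below. Together with Lemma 3, it gives the following corollary. The details of both deductions are in Appendix D.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$
N^{NA}_\epsilon-N^A_\epsilon\ \ge\ \big((1-\epsilon)^2-o(1)\big)\frac{\ln\binom Mr}{\ln\left(1+\frac r{B\sigma^2}\right)}-(1-\epsilon+o(1))N^*.
$$
*The following special cases hold as $r\to\infty$.*

1. *If $\delta\sigma^2$ is fixed, then $N^A_\epsilon\sim 2(1-\epsilon)B\sigma^2\ln r$.*
2. *If $B\sigma^2$ is fixed, then $N^A_\epsilon\sim2(1-\epsilon)\ln\binom Mr/\ln r$.*
3. *If $r=\lfloor M^\theta\rfloor$ and $B\sigma^2=\beta r/\ln r$ for fixed $\theta\in(0,1)$ and $\beta>0$, then*
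$$
N^A_\epsilon\sim2(1-\epsilon)\,r\max\left\{\beta,\,1,\,\frac{1-\theta}\theta\right\},\qquad N^{NA}_\epsilon=\Omega\left(\frac{r\ln r}{\ln\ln r}\right).
$$

**Remark 1.** Cases 1 and 2 are the many-target counterparts of the two regimes in [1]. Case 3 lies between them, and there all three obstacles have the same order. For $\theta\ge\frac12$ and $\beta\le1$, the leading term depends on neither the resolution exponent $\theta$ nor the noise constant $\beta$.

### A. Converse: Adaptive and Non-Adaptive Search Strategies

Write $H_\epsilon=(1-\epsilon)H-\ln2$.

**Lemma 2.** *Every $\epsilon$-reliable strategy with $N=\mathbb E[\tau]\in(0,\infty)$ satisfies*
$$
N\ge 2Mv\big((1-\epsilon)\ln r-\ln2\big), \tag{3}
$$
$$
H_\epsilon\le \frac N2\ln\left(2+\frac r{vN}\right), \tag{4}
$$
$$
H_\epsilon\le\frac N2\ln\left(\frac{\pi e}6+\frac{\pi e\,r^2\ln M}{N}\right). \tag{5}
$$

**Lemma 3.** *If $H_\epsilon\ge0$, then $N^{NA}_\epsilon\ge H_\epsilon^2\big/\big(H\ln(1+\frac r{Mv})\big)$.*

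Both lemmas are proved in Appendix B. Feedback can correlate the targets, so one adaptive measurement may have a very large variance. Bounds (4) and (5) rest on the fact that such a measurement also uses up much of the remaining uncertainty.

**Remark 2.** For $r=1$ and $\epsilon<\frac12$, the first half of the proof of (3) gives $\mathbb E[\tau]\ge2(M-1)v\,D(\mathrm{Bern}(1-\epsilon)\|\mathrm{Bern}(\frac12))$. The search time is therefore at least linear in $B$ for fixed $\delta$, in agreement with [6]. The sublinear bound stated in equation (19) of the arXiv version of [1] cannot hold in this range. We do not use it.

### B. Achievability: Adaptive Search Strategy

Fix $\gamma\in(0,\frac1{20})$. To prove a bound uniformly in $M$ and $v$, it suffices to prove it along every parameter sequence with $r\to\infty$. By passing to a subsequence, we may assume that either $K\to\infty$ or $K$ is bounded. Implied constants may depend on $\gamma$ and, in the second case, on the bound on $K$.

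Cut the region into $J$ nearly equal *blocks*, and set
$$
J=\lceil\lambda^2\rceil,\qquad \rho=\lceil(1+\gamma)r/J\rceil,\qquad u=Kv .
$$
The strategy has three stages. Only the second has a non-negligible cost.

#### 1) First Stage (Initial Candidates)

This stage produces disjoint *candidate* sets in each block, each of at most $s_0$ locations.

- If $u\le\lambda^{-1/2}$, take no measurements. Cut each block into as few candidates as possible, with $s_0=\lceil K\rceil$.
- If $u>\lambda^{-1/2}$, cut the blocks into $R\le M/w+J$ roots of at most $w$ locations. Run the tree search for the targets, with $b=\lambda^{1/4}$ and $\Delta=\lceil\log_2(\lambda(1+R/r))\rceil$. The output nodes are the candidates, and $s_0=\lceil w2^{-\Delta}\rceil$.

Abort if some block has more than $\rho$ candidates.

In the second case, $s_0>1$ implies $w>2^\Delta$, and so $s_0v\le2/\lambda<u$. In both cases, for large $r$,
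$$
s_0\le2K,\qquad\text{and either } s_0=1 \text{ or } s_0v\le2\lambda^{-1/2}. \tag{6}
$$

#### 2) Second Stage (Superposed Refinement and Census)

Each block passes through $L$ *layers*, which shrink its candidates to single locations. It then undergoes a *census*, which collects the data needed to detect mistakes.

*Parameters.* If $s_0=1$, set $L=0$. Otherwise define
$$
\mu=\min\{\lambda,\ln(1/v)\},\qquad \zeta=\min\{\lambda,\ln(1/(s_0v))\}.
$$
By (6), $\mu\ge\zeta\ge\frac13\ln\lambda$. If $K\to\infty$, put
$$
L=\left\lceil\frac{\mu}{\gamma^2\zeta}\right\rceil,\qquad \kappa=e^{(1-3\gamma)\mu/L},\qquad k_\ell=e^{\gamma\zeta}\kappa^{\ell-1}\quad(1\le\ell\le L).
$$
If $K$ is bounded, put $L=1$ and $k_1=e^{(1-3\gamma)\mu}$. In both cases let
$$
Q=\lceil s_0^{1/L}\rceil,\qquad s_\ell=\lceil s_0/Q^\ell\rceil .
$$
Then $s_L=1$, $L=o(\lambda)$, and $1\le k_\ell\le r^{1-2\gamma}\le\rho$ for large $r$.

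*Schedule.* The stage has $J+L$ slots, each of
$$
m=\lceil(1+6\gamma)N^*/J\rceil
$$
measurements. In slot $i$, layer $\ell$ works on block $i-\ell+1$, and the census works on block $i-L$. A block index outside $\{1,\dots,J\}$ denotes an empty block. Each measurement probes the union of the sets selected by the layers and by the census. These sets lie in different blocks, so they are disjoint.

*Layer $\ell$.* The layer receives at most $\rho$ candidates, each of at most $s_{\ell-1}$ locations. It splits each into $Q$ *pieces* of at most $s_\ell$ locations. Empty pieces are allowed, and the list is padded to exactly $\rho Q$ pieces. For each measurement, independently, the layer draws $\lceil k_\ell Q\rceil$ pieces without replacement and probes each drawn piece with probability $\frac12$.

Let $\mathbf x_\ell$ be the vector of target counts in the pieces. The decoder will look for it in
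$$
\mathcal X=\{\mathbf x\in\mathbb Z_{\ge0}^{\rho Q}:\|\mathbf x\|_1\le\rho\}.
$$
When $K$ is bounded, we restrict $\mathcal X$ to binary vectors supported on the nonempty pieces.

*Census.* The candidates that leave layer $L$ form the tentative target set $\tilde T$. If $L=0$, the initial candidates form $\tilde T$. Within its block, the census cuts $\tilde T$ and its complement, separately, into as few *census sets* of at most $w$ locations as possible. The census sets take turns, and each is included in
$$
h=\lceil2(1+4\gamma)\omega\lambda\rceil
$$
measurements of the slot.

*Decoding, when $L\ge1$.* Before the slot, each of its census sets is probed alone $\lceil8\sqrt\lambda\rceil$ times. The rounded average is a *pilot estimate* of its target count. After the slot, the agent subtracts from each observation the pilot estimate of the census set it contained, if any. The agent then fits $(\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_L)\in\mathcal X^L$ jointly by least squares. The pieces with a positive estimated count become the new candidates.

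#### 3) Third Stage (Backward Correction)

Call the elements of $T\triangle\tilde T$ *mistakes*. A subset $A$ of a census set contains $|A\cap T|$ mistakes if it lies outside $\tilde T$, and $|A|-|A\cap T|$ mistakes if it lies inside. Probing $A$ therefore gives a noisy count of its mistakes.

Process the blocks in the order $j=J,J-1,\dots,1$. The census of block $j$ was superposed only with probes of later blocks, and their final estimates are now available.

1. Subtract the contribution of the later blocks from the census measurements of block $j$.
2. For each census set, average its $h$ measurements. *Flag* the set if the resulting count of mistakes exceeds $\gamma$.
3. Run the tree search for mistakes on the flagged sets, with $b=2\lambda$ and $\Delta=\lceil\log_2M\rceil$. Its output consists of singletons. Reverse their membership in $\tilde T$ to obtain the final estimate for the block.

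**Lemma 4.** *With high probability, this strategy returns $T$ after at most $(1+7\gamma)N^*$ measurements.*

The proof is in Appendix C.

## V. Extensions and Generalizations

### A. Real-Weighted Probes

Suppose that the agent may use any $\mathbf S_n\in\mathbb R^M$, with noise variance $\|\mathbf S_n\|_2^2\,v$. This is adaptive compressed sensing of a binary sparse vector with unit-norm sensing vectors.

**Corollary 2.** *Fix $\epsilon\in(0,1)$. As $r\to\infty$, uniformly over $M\ge2r$ and $v\ge1/r$, the optimal expected number of real-weighted measurements is*
$$
(1-\epsilon+o(1))\max\left\{2Mv\ln r,\ \frac{2\ln\binom Mr}{\ln(1+1/v)}\right\},
$$
*and binary probes attain it.*

*Proof.* Appendix B proves (3) and (4) for real weights, and Appendix D derives the bounds $N_1$ and $N_2$ from these two inequalities alone. If $v\ge1/r$, then $N_3\le(1+o(1))N_2$, so Theorem 1 gives the matching upper bound. ∎

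### B. Arbitrary Target Positions

The agent can relabel the locations by a uniformly random permutation. The error probability and the law of $\tau$ then become the same for every $r$-subset $T$. Theorem 1 therefore also holds for randomized strategies judged by their worst-case target set.

## VI. Conclusion and Future Work

For a growing number of targets, we determined the first-order cost of adaptive search under measurement dependent Gaussian noise, uniformly in the width, the resolution and the noise level. The cost is the largest of three lower bounds, because detection and all scales of localization can share the same measurements.

The result is asymptotic, and the error terms in our proof decay slowly. The least squares step searches an exponentially large set. It would be useful to reach the same limit with an efficient decoder, and to treat unknown amplitudes or probes restricted to a few intervals.

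## Appendix

### A. Proof of Lemma 1

A node of depth $i$ has at most $\lceil w2^{-i}\rceil$ locations. By the Gaussian tail bound, its test errs with probability at most $e^{-b(i+1)}$. Summing along the path of a marked location gives the first claim.

There are at most $R2^i$ possible nodes of depth $i$. The expected number of unmarked survivors at that depth is thus at most $R2^ie^{-b(i+1)}\le Re^{-b}2^{-i}$. This gives the second claim. It also shows that the expected number of nodes tested at depth $i$ is at most $2g+R2^{-i}$. Multiplying by $n_i\le1+8b(i+1)(\omega2^{-i}+v)$ and summing over $i\le\Delta$ gives the third. ∎

### B. Proofs of Lemmas 2 and 3

We may assume that all probes are nonzero. For (3) and (4), put $\mathbf a_n=\mathbf S_n/\|\mathbf S_n\|_2$. The rescaled observation is $\langle\mathbf a_n,\mathbf W\rangle$ plus $\mathcal N(0,v)$ noise.

*Proof of (3).* Given $T$, draw $i$ uniformly from its complement. Let $\mathsf P$ be the joint law of $T$, $i$ and the run of the strategy. Let $\mathsf P'$ have the same law of $(T,i)$, but let the observations be generated by $T\cup\{i\}$.

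Under $\mathsf P'$, given $T\cup\{i\}$ and the run, the set $T$ is uniform over $r+1$ possibilities. So the event $E_n=\{\tau\le n,\hat T=T\}$ has $\mathsf P'(E_n)\le1/(r+1)$. By data processing, the divergence $D(\mathsf P\|\mathsf P')$ up to time $\min\{\tau,n\}$ is at least $\mathsf P(E_n)\ln(r+1)-\ln2$.

Under $\mathsf P$, the location $i$ is independent of the run given $T$. Computing the divergence by the chain rule and letting $n\to\infty$ gives
$$
\frac1{2v(M-r)}\,\mathbb E\sum_{n\le\tau}\sum_{i\notin T}\mathbf a_n(i)^2\ \ge\ (1-\epsilon)\ln r-\ln2 .
$$
Now draw $i$ from $T$ instead, and let $\mathsf P'$ generate the observations from $T\setminus\{i\}$. There are $M-r+1\ge r+1$ possibilities for $T$, so
$$
\frac1{2vr}\,\mathbb E\sum_{n\le\tau}\sum_{i\in T}\mathbf a_n(i)^2\ \ge\ (1-\epsilon)\ln r-\ln2 .
$$
Multiply these inequalities by $2v(M-r)$ and $2vr$, respectively, and add them. Since $\|\mathbf a_n\|_2=1$, this gives (3).

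*Proof of (4).* Let $\Sigma_n$ be the posterior covariance of $\mathbf W$ before measurement $n$, and put $p_n=\mathbf a_n^{\mathsf T}\Sigma_n\mathbf a_n/v$. Given the past, the measurement carries at most $\frac12\ln(1+p_n)$ nats about $\mathbf W$.

The posterior mean is at least as accurate as the best linear update. Hence the conditional expected decrease of $\operatorname{tr}\Sigma_n$ is at least
$$
\frac{\|\Sigma_n\mathbf a_n\|_2^2}{v(1+p_n)}\ge\frac{vp_n^2}{1+p_n}\ge v(p_n-1).
$$
Since $\operatorname{tr}\Sigma_1\le r$, we obtain $\mathbb E\sum_{n\le\tau}(1+p_n)\le2N+r/v$. Fano's inequality, the chain rule and Jensen's inequality now give
$$
H_\epsilon\le\mathbb E\sum_{n\le\tau}\tfrac12\ln(1+p_n)\le\frac N2\ln\left(2+\frac r{vN}\right).
$$

*Proof of (5).* Condition throughout on the agent's randomness and on the sequence $(G_n)$, both of which are independent of $T$. The run is then determined by the clean counts $X_n=|S_n\cap T|$. List the targets in uniformly random order as $U_1,\dots,U_r$.

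Fix a history $X^{n-1}$ with $\tau\ge n$, and let $\xi_j=\mathbf 1\{U_j\in S_n\}$. Under the conditional law, $X_n=\sum_j\mathbb E[\xi_j|X_n]$. The Cauchy–Schwarz and Pinsker inequalities give
$$
\operatorname{Var}X_n\le r\sum_j\operatorname{Var}\mathbb E[\xi_j|X_n]\le\frac r2\sum_jI(\xi_j;X_n)\le\frac r2\sum_jI(U_j;X_n).
$$
Each $U_j$ has entropy $\ln M$. Averaging over histories and applying the chain rule yields
$$
\mathbb E\sum_{n\le\tau}\operatorname{Var}(X_n|X^{n-1})\le\tfrac12r^2\ln M .
$$
By Fano's inequality, the conditional entropies of the $X_n$, $n\le\tau$, have expected sum at least $H_\epsilon$. Fact (F1) and Jensen's inequality give (5). ∎

*Proof of Lemma 3.* Condition on the sequence of probes. Since $\operatorname{Var}|S\cap T|\le|S|r/M$, the first $n$ observations carry at most $nC$ nats, where $C=\frac12\ln(1+\frac r{Mv})$. Fano's inequality gives $\mathsf P(\tau\le n,\hat T=T)\le(nC+\ln2)/H$. Hence $\mathsf P(\tau>n)\ge(H_\epsilon-nC)/H$. Summing the positive parts over $n\ge0$ gives $\mathbb E[\tau]\ge H_\epsilon^2/(2CH)$. ∎

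### C. Proof of Lemma 4

All inequalities below are for sufficiently large $r$. We repeatedly use
$$
N^*\ge2Mv\lambda=2ru\lambda,\qquad N^*\ge\frac{2r\ln K}{\lambda},\qquad r\omega\lambda^{-2}=o(N^*). \tag{7}
$$
The last relation follows from the first two and $\omega\le1+u$.

#### 1) Stage I

The possible initial candidates form a fixed partition into sets of at most $2K$ locations. The probability that some part contains at least $j=\lceil\lambda\rceil$ targets is at most
$$
\sum_A\binom{|A|}{j}K^{-j}\le\frac{r2^{j-1}}{j!}=o(1).
$$
By (F3), with high probability every block contains at most $(1+\gamma/2)r/J$ targets. From now on, fix a set $T$ that meets this block bound and has at most $\lambda$ targets in every part. In particular, the true count vectors $\mathbf x_\ell$ always lie in $\mathcal X$, regardless of earlier decoding errors.

If $u\le\lambda^{-1/2}$, no target is lost, and each block has at most $r/J+2\le\rho$ candidates.

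Suppose that $u>\lambda^{-1/2}$. By Lemma 1 and Markov's inequality, with high probability at most $r\lambda^{-9}$ targets are lost and at most $r\lambda^{-9}$ candidates contain no target. Each block then has at most $\rho$ candidates.

To bound the cost, note that $R/r\le1+\min\{K,2u\}$. Hence $\Delta=O(\ln\lambda+\ln(1+\min\{K,u\}))$, and each of $\Delta$, $b\omega$ and $bv\Delta^2$ is $o(u\lambda)$. Also $Rb\omega\le b(Mv+J\omega)$. By Lemma 1 and (7), the expected cost of the stage is $o(N^*)$.

#### 2) Stage II

A block has at most $\lceil M/J\rceil/w+2$ census sets. They need at most
$$
(1+4\gamma+o(1))N_1/J+O(\omega\lambda)\le m
$$
measurements, so they fit in one slot. The pilots cost $O(\sqrt\lambda(Mv+J))=o(N^*)$. Since $L=o(J)$, the stage takes at most $(1+6\gamma+o(1))N^*$ measurements.

We will show that, with high probability,
$$
|T\triangle\tilde T|=O(r\lambda^{-9}). \tag{8}
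$$
For $L=0$ this was proved in Stage I. Assume that $L\ge1$. Then $v\le\lambda^{-1/2}$, $\omega\le1$ and $\ln\lambda=O(\ln k_1)$.

If $K\to\infty$, then $\gamma^2\zeta/2\le\mu/L\le\gamma^2\zeta$. Also $\mu\le\zeta+\ln s_0$ gives $L\le1+\gamma^{-2}(1+\zeta^{-1}\ln 2K)$. In this case, therefore,
$$
\kappa\to\infty,\qquad\kappa\le k_1^\gamma,\qquad L=o(\ln K). \tag{9}
$$

**Lemma 5.** *In every measurement, the layers together contribute noise variance $o(1)$. The bound is deterministic.*

*Proof.* For bounded $K$, the variance is at most $2k_1Qv=O(e^{-3\gamma\mu})$.

Otherwise put $\alpha=(\ell-1)/L$. Since $Q\le2s_0^{1/L}$ and $s_\ell\le2s_0^{1-\ell/L}$, layer $\ell$ contributes at most
$$
2k_\ell Qs_\ell v\le8k_\ell(s_0v)^{1-\alpha}v^\alpha\le8e^{\gamma\zeta-(1-\alpha)\zeta-3\gamma\alpha\mu}\le8e^{-\gamma\zeta}e^{-\gamma(\ell-1)\mu/L}.
$$
The last step uses $(1-\alpha)\zeta+2\gamma\alpha\mu\ge2\gamma\zeta$. Since $\zeta\to\infty$ and $\mu/L\to\infty$, the sum over $\ell$ is $o(1)$. ∎

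Fix a slot, and condition on everything before it, including its pilots. Consider an alternative $(\mathbf x'_1,\dots,\mathbf x'_L)\in\mathcal X^L$. Let $d_\ell$ be the number of coordinates in which $\mathbf x'_\ell$ differs from $\mathbf x_\ell$, and define its weighted distance from the truth by
$$
t=\frac1\rho\sum_\ell k_\ell d_\ell .
$$
Let $z_n$ be the total layer count predicted by the alternative in measurement $n$, minus the true total layer count. The variables $z_1,\dots,z_m$ are independent and identically distributed.

The next two lemmas compare how well an alternative at distance $t$ can be distinguished with how many such alternatives there are.

**Lemma 6.** *There is an absolute constant $c_0>0$ such that $\mathbb E[e^{-z_n^2/64}]\le(1+c_0t)^{-1/2}$.*

*Proof.* Let $\nu$ be the number of drawn pieces, over all layers, on which the alternative is wrong. It is a sum of independent hypergeometric variables, and $\mathbb E\nu\ge t$.

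Condition on the drawn pieces. If $\nu\ge1$, then (F2) and $\sum_{z\in\mathbb Z}e^{-z^2/64}\le16$ bound the conditional expectation by
$$
\min\left\{\frac{1+e^{-1/64}}2,\ \frac{16}{\sqrt\nu}\right\}\le(1+c\nu)^{-1/2}
$$
for an absolute constant $c\in(0,1]$. The final bound also holds for $\nu=0$.

By (F3) and the inequality $1-y^c\ge c(1-y)$,
$$
\mathbb E\frac1{1+c\nu}=\int_0^1\mathbb E[y^{c\nu}]\,dy\le\int_0^1e^{-ct(1-y)}dy\le\frac1{1+ct/2}.
$$
Jensen's inequality completes the proof, with $c_0=c/2$. ∎

**Lemma 7.** *Put $\Lambda=(1+5\gamma)H/(J\mu)$. If $(d_1,\dots,d_L)$ has $t\ge\lambda^{-10}$, then the number of alternatives with these values is at most $(1+c_0t)^\Lambda$.*

*Proof.* Let $q=\ln(2e^2Q)$. Define the nondecreasing function $\chi$ by $\chi(0)=0$, $\chi(f)=f\ln(e/f)$ for $0<f\le1$, and $\chi(f)=1$ for $f\ge1$.

At most $e^{\rho q\chi(d/\rho)}$ vectors of $\mathcal X$ differ from a given one in exactly $d$ coordinates. For $1\le d\le\rho$, this follows by choosing the coordinates and then their new values:
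$$
\binom{\rho Q}d\binom{\rho+d}d\le\left(\frac{2e^2Q\rho^2}{d^2}\right)^d .
$$
For $d>\rho$, it follows from $|\mathcal X|\le\binom{\rho Q+\rho}{\rho}\le e^{\rho q}$. Since $d_\ell/\rho\le t/k_\ell$, the logarithm of the number of alternatives is at most
$$
\rho q\sum_\ell\chi(t/k_\ell). \tag{10}
$$

For $\lambda^{-10}\le t\le\sqrt{k_1}$, we have
$$
\chi(t/k_1)=O\left(\frac{t\ln k_1}{k_1}\right),\qquad \ln(1+c_0t)\ge\frac t{\sqrt{k_1}}. \tag{11}
$$
The first estimate uses $\ln\lambda=O(\ln k_1)$. The second uses concavity and $\ln(1+c_0\sqrt{k_1})\ge1$.

*Case $K\to\infty$.* For $f,f'\le1$ we have $\chi(ff')\le\chi(f)\chi(f')$. By (9), $\sum_{i\ge0}\chi(\kappa^{-i})\le2$. So the terms of the sum in (10) with $k_\ell\ge t$ total at most twice the first such term. We claim that
$$
\ln\kappa\sum_\ell\chi(t/k_\ell)\le\ln(1+c_0t). \tag{12}
$$
For $t\le\sqrt{k_1}$, the left side is $O(t\ln^2k_1/k_1)$, and (11) gives the claim. For $t>\sqrt{k_1}$, at most $1+\ln^+(t/k_1)/\ln\kappa$ layers have $k_\ell<t$. The left side is then at most
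$$
\ln^+(t/k_1)+3\ln\kappa\le\ln t-\left(\tfrac12-3\gamma\right)\ln k_1\le\ln(c_0t).
$$
This proves (12).

By (6) and (9), $Lq\le\ln s_0+4L\le(1+o(1))\ln K$. Therefore
$$
\frac{\rho q}{\ln\kappa}=\frac{\rho Lq}{(1-3\gamma)\mu}\le\frac{1+\gamma+o(1)}{1-3\gamma}\cdot\frac H{J\mu}\le\Lambda .
$$
Together with (10) and (12), this proves the lemma in the first case.

*Case $K$ bounded.* Here $L=1$, $q=O(1)$ and $\Lambda=\Theta(\rho/\ln k_1)$. There are three ranges of $t$.

- For $t\le\sqrt{k_1}$, the claim follows from (10) and (11).
- For $\sqrt{k_1}<t\le k_1/\mu$, expression (10) is $o(\rho)$, while $\Lambda\ln(1+c_0t)=\Omega(\rho)$.
- For $t>k_1/\mu$, we have $\ln(1+c_0t)\ge(1-3\gamma-o(1))\mu$. Let $h_{\rm b}$ denote the binary entropy, so that $H=(1+o(1))Mh_{\rm b}(1/K)$. The entropy bound for a Hamming ball and the concavity of $h_{\rm b}$ give $\ln|\mathcal X|\le(1+\gamma+o(1))H/J$. This is at most $\Lambda\ln(1+c_0t)$. ∎

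We now analyze the decoder. Let $\eta_n$ be the pilot error left in measurement $n$, with $\eta_n=0$ if no census set is probed. For integers $j\ge1$,
$$
\mathsf P(|\eta_n|\ge j)\le2e^{-(2j-1)^2\sqrt\lambda},
$$
so $\mathbb E[\eta_n^2]=O(e^{-\sqrt\lambda})$. By Markov's inequality, with high probability all $J+L$ slots satisfy
$$
\|\boldsymbol\eta\|_2^2\le me^{-\sqrt\lambda/2}. \tag{13}
$$

Least squares can select a given alternative only if $\|\mathbf z\|_2^2\le2\langle\mathbf z,\boldsymbol\eta+\mathbf Z\rangle$. Since $2\langle\mathbf z,\boldsymbol\eta\rangle\le\frac12\|\mathbf z\|_2^2+2\|\boldsymbol\eta\|_2^2$, this requires
$$
\langle\mathbf z,\mathbf Z\rangle\ge\tfrac14\|\mathbf z\|_2^2-\|\boldsymbol\eta\|_2^2 .
$$
Given the probes, the $Z_n$ are independent centered Gaussians. By Lemma 5 their variances are at most $2$. A Chernoff bound with parameter $\frac18$ bounds the probability of the last event by $\exp(\|\boldsymbol\eta\|_2^2/8-\|\mathbf z\|_2^2/64)$. Averaging over the probes with Lemma 6 gives the bound
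$$
e^{\|\boldsymbol\eta\|_2^2/8}(1+c_0t)^{-m/2}.
$$

Since $N^*\ge(2-o(1))H/\mu$, we have $m/2-\Lambda\ge\gamma m/4$. There are at most $(2\rho+1)^L\le e^{\lambda^2}$ possible tuples $(d_\ell)$. By Lemma 7, under (13) the decoder selects an alternative with $t\ge\lambda^{-10}$ with probability at most
$$
\exp\left(\lambda^2+me^{-\sqrt\lambda/2}-\frac{\gamma m}4\ln(1+c_0\lambda^{-10})\right).
$$
This is $o(1/J)$, because $m\ge r\lambda^{-4}$.

With high probability, then, every slot has $\sum_\ell d_\ell\le\rho t<\rho\lambda^{-10}$ wrong coordinates. Each wrong coordinate either discards at most $\lambda$ targets or adds at most one false location to $\tilde T$. Summing over the slots and including the losses of Stage I proves (8).

#### 3) Stage III

Consider first an ideal run, in which the true contribution of the later blocks is subtracted from each census measurement.

Condition on the history before a slot and on the probes of that slot. By Lemma 5, the average for each census set has centered Gaussian noise of variance at most
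$$
\frac{\omega+o(1)}h\le\frac{1+o(1)}{2(1+4\gamma)\lambda}.
$$
Since $(1-\gamma)^2(1+4\gamma)>1+\gamma$, a set containing a mistake escapes flagging with probability at most $r^{-1-\gamma}$. A set without mistakes is flagged with probability at most $r^{-\gamma^2}$. These bounds do not condition on the success of any decoder.

There are never more than $r+J\rho\le3r$ mistakes. Hence, with high probability, every mistake lies in a flagged set. By (8) and Markov's inequality, with high probability the number of flagged sets is also
$$
O\big(r\lambda^{-9}+\lambda^{-1}(M/w+J)\big).
$$

Condition on these events and on (8). The tree searches use fresh noise. Together they have $g=O(r\lambda^{-9})$ marked locations and at most $M\le2^\Delta$ roots. By Lemma 1, they return exactly the set of mistakes except with probability at most $(2g+1)r^{-2}=o(1)$.

Since $\Delta=O(\lambda\ln K)$, their expected total cost is
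$$
O\big(r\lambda^{-8}\omega+Mv+J\omega+r\lambda^{-8}\ln K+r\lambda^{-6}v\ln^2K\big),
$$
which is $o(N^*)$ by (7).

Whenever the ideal run succeeds, the actual run coincides with it. Indeed, block $J$ needs no subtraction. Once blocks $j+1,\dots,J$ have been recovered exactly, the subtraction for block $j$ is exact.

Finally, Markov's inequality shows that Stages I and III take $o(N^*)$ measurements with high probability. Adding the cost of Stage II proves Lemma 4. ∎

### D. Proofs of Theorem 1 and Corollary 1

*Upper bound.* Stop the strategy of Lemma 4 after $\lfloor(1+7\gamma)N^*\rfloor$ measurements. By the subsequence argument in Section IV-B, the least error probability at this length tends to zero uniformly in $M$ and $v$. Letting $\gamma\to0$ slowly gives the fixed-length statement.

Now run that strategy with a suitable probability $1-\epsilon+o(1)$, and otherwise guess immediately. The result is $\epsilon$-reliable, with $\mathbb E[\tau]\le(1-\epsilon+o(1))N^*$.

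*Lower bound.* Fix $0<a<1-\epsilon$, and let $N$ be the expected length of an $\epsilon$-reliable strategy. For large $r$, (3) gives $N\ge aN_1$. The right sides of (4) and (5) are increasing in $N$.

At $N=aN_3$ we have $r^2\ln M/N=O(r\lambda^2)$, because $H\ge r\ln K$ and $\ln M=\lambda+\ln K$. The right side of (5) is then at most $(a+o(1))H<H_\epsilon$. Hence $N\ge aN_3$.

Suppose that $v\le\lambda^{-1/2}$. At $N=aN_2$ we have $r/(vN)=O(v^{-1}\ln(1+1/v))$. The right side of (4) is then at most $(a+o(1))H<H_\epsilon$. Hence $N\ge aN_2$.

If instead $v>\lambda^{-1/2}$, then $H\le M$ and $\ln(1+1/v)\ge1/(1+v)$ give $N_2\le2M(1+v)=o(N_1)$.

In all cases $N\ge aN^*$ for large $r$, uniformly in $M$ and $v$. This proves Theorem 1. ∎

*Corollary 1.* The bound on the adaptivity gain combines Lemma 3 with Theorem 1.

In case 1, $N_2+N_3=O(M)=o(N_1)$. In case 2, $N_1=O(\lambda)=o(N_3)$ and $\ln(1+1/v)\ge\lambda-O(1)$, so $N^*\sim N_3$.

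In case 3, $H\sim r\ln K$, $\ln K\sim\frac{1-\theta}\theta\lambda$ and $\ln(1+1/v)\sim\ln K$. Thus $N_1=2\beta r$, $N_2\sim2r$ and $N_3\sim2r\frac{1-\theta}\theta$. The non-adaptive bound follows from Lemma 3 and $\ln(1+\frac r{Mv})\sim\ln\lambda$. ∎
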